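# THE EXACT DIMENSION LIMIT FOR BIC TUNING OF THE SEAMLESS-L_0 PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dicker, Huang, and Lin proved that BIC tuning of their seamless-L_0 (SELO) estimator is consistent for model selection if the errors are subgaussian and the number of predictors $d$ stays below a certain power of the sample size $n$. Their exponent depends on the smallest eigenvalue of the design. We find the exact exponent. For iid errors from any fixed law with finite variance, and designs with leverages at most $\{\vartheta+o(1)\}/\log n$, where $0<\vartheta<\infty$, it is an explicit number $\Gamma(\vartheta)\le 1/2$ computed from the cumulant generating function of the errors. Let $d=n^{\gamma+o(1)}$. If $\gamma<\Gamma(\vartheta)$ and the signal is strong enough, BIC finds the true model among all subsets on every such design of full rank, however collinear. If $\Gamma(\vartheta)<\gamma<1$, there is an orthogonal design on which BIC prefers an overfitted SELO estimator, for every concavity parameter allowed by their theory. For subgaussian errors, letting $\vartheta\to\infty$ gives the best possible form of their result. The upper bound rests on a finite-sample inequality: errors with an exponential moment, projected onto any subspace, are subgaussian with an explicit constant on the event that the projection has no large coordinate.

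**Key words and phrases:** BIC, collinearity, large deviations, leverage, lower bound, tuning parameter selection.

## 1 Introduction

BIC charges $\log n$ for each selected variable, regardless of how many variables were examined. It must therefore overfit once the number of candidates $d$ is large enough. With Gaussian errors the charge needed is about $2\log d$ (Foster and George (1994)), which puts the limit near $d=n^{1/2}$ (see Chen and Chen (2008)).

For non-Gaussian errors, Dicker, Huang, and Lin (2013), hereafter DHL, gave an explicit sufficient condition. By their Theorem 2 (c), BIC tuning of the SELO estimator is consistent, under regularity conditions, if

$$d=o\left\{n^{\sigma^2r_0/(2\sigma_0^2R_1)-\zeta}\right\}\quad\text{for some }\zeta>0.\tag{1}$$

Here $\sigma^2$ is the error variance, $\sigma_0^2$ is a subgaussian scale for the errors, and $r_0$ and $R_1$ bound the smallest eigenvalue and the diagonal of $n^{-1}X^TX$. The exponent in (1) pays once for non-normality and once for collinearity. This paper determines which of these losses is real.

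The answer depends on the leverages, which DHL's assumptions force to zero at an unspecified rate. The rate matters, and the critical scale is $1/\log n$. If the leverages are at most $\{\vartheta+o(1)\}/\log n$, the exact exponent is a number $\Gamma(\vartheta)$ that involves only $\vartheta$ and the error law. Orthogonal designs attain it, so collinearity costs nothing beyond its effect on leverage and on the signal strength required. For errors with an exponential moment, $\Gamma(\vartheta)$ falls from $1/2$ at $\vartheta=0$ to $\sigma^2/(2\sigma_0^2)$ at $\vartheta=\infty$, with $\sigma_0^2$ the smallest valid subgaussian scale. We treat general penalties $k$ in place of $\log n$. For Weibull-type tails of index in $[1,2)$, we also find the sharp penalty when the leverage bound tends to zero more slowly than $1/k$.

Earlier sufficient conditions for criteria of this kind include those of Wang, Li, and Leng (2009) for Gaussian errors, Kim, Kwon, and Choi (2012) under moment and subgaussian assumptions, Szulc (2014) for subgaussian errors, and Zhang, Liu, and Yang (2026) for sub-Weibull errors and correlated designs. Averkamp and Houdré (2003) studied how thresholds depend on the noise law in orthogonal wavelet bases. Our upper bound at the endpoint $\vartheta=\infty$ also follows from the inequality of Hsu, Kakade, and Zhang (2012) and a union bound, and we do not claim it as new. To our knowledge, the sharp dependence on leverage has not been found before.

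The difficulty is that a union bound over models is wasteful. With Laplace errors and leverage $h$, the chi-square statistic of a model with $s$ variables can be of order $h(s\log d)^2$ with probability $d^{-s}$. Summing over $d^s$ models then calls for a penalty per variable that grows with $s$. In fact many models share the same rare events, and these have to be removed once for all models.

Sauvé (2009), for histograms, and Baraud (2010), for general linear spaces, did this by bounding a chi-square statistic on an event where the projected noise is small in sup norm. Baraud's approach is the closest to ours. It needs sup-norm control of the projections onto the submodels, which brings in their $\ell_\infty$ operator norms, and it is not aimed at sharp constants. We show that control of the single projection onto the full model suffices, with no loss in the leading constant. The proof splits a vector into a bounded part and a part measured in an $\ell_1$ norm, as Montgomery-Smith (1990) did for Rademacher sums, but makes the split inside the column space of the design.

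## 2 Overfitting with non-Gaussian errors

### 2.1 Linear models and BIC

Let $y=X\beta^*+\epsilon$, where $X$ is a nonrandom $n\times d$ matrix of rank $d$. The entries of $\epsilon$ are iid from a fixed law with mean 0 and, after rescaling, variance 1. Write $A=\{j;\ \beta_j^*\ne0\}$, $\rho=\min_{j\in A}|\beta_j^*|$, and $r=\lambda_{\min}(n^{-1}X^TX)$. For $S\subseteq\{1,\dots,d\}$, let $\Pi_S$ be the projection onto the columns in $S$ and put $\mathrm{RSS}_S=\|y-\Pi_Sy\|^2$. Let $\Pi$ be the projection onto the column space $V$ of $X$. Its diagonal entries are the leverages, and $h$ always denotes a number with

$$\max_i\Pi_{ii}\le h\le1.$$

The SELO estimator minimizes $(2n)^{-1}\|y-X\beta\|^2+\sum_jp(\beta_j)$, where

$$p(b)=\frac{\lambda}{\log2}\log\left(\frac{|b|}{|b|+\tau}+1\right).$$

DHL score an estimator $\hat\beta$ with support $\hat A$ by

$$\mathrm{BIC}(\hat\beta)=\log\left(\frac{\|y-X\hat\beta\|^2}{n-|\hat A|}\right)+\frac kn|\hat A|.$$

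The classical choice is $k=\log n$. We write $\mathrm{BIC}(S)=\log\{\mathrm{RSS}_S/(n-|S|)\}+k|S|/n$. Every estimator with support $S$ scores at least $\mathrm{BIC}(S)$.

### 2.2 The exponent

Let $\Lambda(t)=\log Ee^{t\epsilon_1}\in[0,\infty]$. For $t>0$, the subgaussian scale of the errors on $[-t,t]$ is

$$v(t)=\sup_{0<|\omega|\le t}\frac{2\Lambda(\omega)}{\omega^2}.$$

Put $H(t)=t^2v(t)/2$ and $H(0)=0$. For $x,\vartheta>0$, define

$$J(x)=\sup_{t\ge0}\{xt-H(t)\},\qquad\Gamma(\vartheta)=\frac{J(\sqrt\vartheta)}{\vartheta}.\tag{2}$$

Also set $\Gamma(0)=1/2$ and $\Gamma(\infty)=1/(2\sigma_*^2)$, where $\sigma_*^2=\sup_tv(t)\in[1,\infty]$ is the smallest subgaussian scale of the errors.

Lemma 1 in the Appendix shows that $\Gamma$ is nonincreasing, and continuous on $(0,\infty]$. It is continuous at 0 if $\Lambda$ is finite near 0, and otherwise it vanishes on $(0,\infty]$. For Gaussian errors, $\Gamma\equiv1/2$.

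### 2.3 Theoretical properties of the projected errors

Our first result holds for every $n$ and every design. All three theorems are proved in the Appendix.

**Theorem 1.**

*(i) [Subgaussian projections] If $\vartheta\in(0,\infty)$ and $\Gamma(\vartheta)>0$, then for every $a\in V$,*

$$E\left[e^{a^T\epsilon}\,I\{\|\Pi\epsilon\|_\infty^2\le\vartheta\}\right]\le\exp\left\{\frac{\|a\|^2}{4\Gamma(\vartheta)}\right\}.$$

*(ii) [All subsets] Let $k>0$ and $\ell=k\Gamma(hk)$. If $\ell\ge2$, then*

$$P\left\{\mathrm{RSS}_A-\mathrm{RSS}_S>k|S\setminus A|\ \text{ for some }S\supsetneq A\right\}\le\left(\frac2h+6\sqrt\ell\right)de^{-\ell}.\tag{3}$$

*Remark 1.* Part (i) makes no assumption on $V$. In particular, it controls the projections of $\epsilon$ onto all subspaces of $V$ on one event, although these projections need not be small in sup norm.

*Remark 2.* The number $e^{-\ell}$ is a Chernoff bound for $P(u^T\epsilon>\sqrt k)$, where $u$ is a single unit vector with $\|u\|_\infty^2\le h$. Thus (3) resembles a Bonferroni bound for $d$ tests, although the search covers up to $2^d$ arbitrarily dependent models.

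## 3 Tuning parameter selection

From here on $n\to\infty$, and $X$, $\beta^*$, $d$, $h$, and $k$ may vary with $n$. We use three conditions.

(G1) $k\to\infty$ and $dk/n\to0$.

(G2) $nr\rho^2/k\to\infty$.

(G3) $\Lambda$ is finite in a neighborhood of 0.

For comparison, the design, signal, and tuning conditions in DHL's Theorem 2 read as follows in our normalization:

- $dk/n\to0$ and $n\rho^2/(dk)\to\infty$;
- the eigenvalues of $n^{-1}X^TX$ lie in a fixed interval $[r_0,R_0]\subset(0,\infty)$;
- the rows of $X$ satisfy $\max_i\|x_i\|^2/n\to0$;
- the set of tuning parameters contains a pair with $\lambda=O(1)$, $\lambda\sqrt{n/d}\to\infty$, and $\tau=O(d^{1/2}n^{-3/2})$.

We call these the *DHL conditions*. They imply (G2) and allow $h\to0$, because $\Pi_{ii}\le\|x_i\|^2/(nr_0)$. Condition (G2) lets $r$ tend to zero, and (G3) is weaker than subgaussianity.

**Theorem 2.** *Suppose that (G1)-(G3) hold and*

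$$\limsup_{n\to\infty}\frac{\log d}{k\Gamma(hk)}<1.\tag{4}$$

*(a) [All subsets] There is a constant $\eta_0>0$ such that, with probability tending to 1, $\mathrm{BIC}(S)\ge\mathrm{BIC}(A)+\eta_0k/n$ for all $S\ne A$.*

*(b) [Solution paths] Let $\hat\beta^*$ have support $A$ with probability tending to 1, and suppose that $\|y-X\hat\beta^*\|^2=\mathrm{RSS}_A+o_P(k)$. Then, with probability tending to 1, every vector whose support differs from $A$ has strictly larger BIC than $\hat\beta^*$.*

*Remark 1.* Under the DHL conditions and (G3), Theorem 1 and equation (16) of DHL give a local minimizer of the SELO objective that has support $A$ with probability tending to 1 and residual sum of squares $\mathrm{RSS}_A+o_P(1)$. Part (b) then yields the conclusion of their Theorem 2.

The next result shows that (4) cannot be improved. It does not assume (G3).

**Theorem 3.** *Let $d$, $k$, and $h$ be sequences satisfying (G1), $h\to0$, and $h\ge2d/n$. Suppose that one of the following holds.*

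*(a) [Any error law] $hk\to\vartheta\in[0,\infty]$ and $\liminf k^{-1}\log d>\Gamma(\vartheta)$.*

*(b) [Weibull-type tails] $-\log P(|\epsilon_1|>x)\sim cx^\alpha$ as $x\to\infty$, for some $c>0$ and $1\le\alpha<2$; $hk\to\infty$; and $\liminf\log d/\{k\Gamma(hk)\}>1$.*

*Then there are designs with $X^TX=nI$ and leverages at most $h$, and a nonrandom sequence $\lambda$, with the following property. Let $\beta^*=(1,0,\dots,0)^T$, and let $\tau>0$ satisfy $n\tau^2/k\to0$. With probability tending to 1, every global minimizer $\hat\beta$ of the SELO objective has $\hat A\supsetneq A$ and $\mathrm{BIC}(\hat\beta)<\mathrm{BIC}(A)$.*

*Remark 1.* These examples meet the design and signal requirements of DHL with $r_0=R_1=1$, and every $\tau$ allowed by the DHL conditions has $n\tau^2\to0$. On an orthogonal design, coordinate descent reaches a global minimizer in one pass. Hence BIC tuning fails on any solution path that includes this $(\lambda,\tau)$, and a better optimizer would not help.

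*Remark 2.* The leverages sum to $d$, so $h\ge d/n$ for every design. The condition $h\ge2d/n$ only leaves room for rounding.

Taking $k=\log n$ in Theorems 2 and 3 gives the exact exponent.

**Corollary 1.** *Let $k=\log n$ and $\log d/\log n\to\gamma\in(0,1)$. Suppose that $h\ge2d/n$, $h\to0$, and $h\log n\to\vartheta\in[0,\infty]$. If $\vartheta=0$, assume (G3).*

*(i) If $\gamma<\Gamma(\vartheta)$, the conclusions of Theorem 2 hold for all designs with leverages at most $h$ and all $\beta^*$ satisfying (G2).*

*(ii) If $\gamma>\Gamma(\vartheta)$, the conclusion of Theorem 3 holds.*

*Remark 1.* The DHL conditions impose no rate on $h$, so their worst case is $\vartheta=\infty$. The factor $r_0/R_1$ can therefore be deleted from (1), and $\sigma_0^2$ can be taken as small as the error law allows. No larger exponent is valid for that law. If the errors are not subgaussian, no positive exponent is valid under the DHL conditions alone.

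*Remark 2.* If $X$ has bounded entries and $r$ is bounded away from 0, one can take $h=O(d/n)$. The exponent is then $1/2$ for every law satisfying (G3).

*Remark 3.* The exponent in (3) is also exact. Suppose that (G1) holds, $hk\to\vartheta\in(0,\infty)$, and $k^{-1}\log d\to\gamma\in(0,\Gamma(\vartheta))$. By Theorem 1 and Lemma 2, the largest value of the probability in (3), over designs with leverages at most $h$, is $\exp[-\{\Gamma(\vartheta)-\gamma+o(1)\}k]$.

## 4 Examples

### 4.1 Laplace and exponential errors

For standardized Laplace errors, $\Lambda(t)=-\log(1-t^2/2)$ near 0. For centered exponential errors, $\Lambda(t)=-t-\log(1-t)$. Both power series have nonnegative coefficients, so $H=\Lambda$ on $[0,\infty)$. Solving (2) gives, with $R=\sqrt{1+2\vartheta}$,

$$\Gamma_{\rm Laplace}(\vartheta)=\frac{R-1-\log\{(1+R)/2\}}{\vartheta},\qquad\Gamma_{\rm exp}(\vartheta)=\frac{\sqrt\vartheta-\log(1+\sqrt\vartheta)}{\vartheta}.$$

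Neither law is subgaussian, so (1) does not apply to them. Table 1 lists some values.

| $\vartheta$ | 0 | 1/4 | 1 | 4 | 12 | $\infty$ |
|---|---|---|---|---|---|---|
| Gaussian | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Laplace | 0.500 | 0.473 | 0.420 | 0.327 | 0.242 | 0 |
| Exponential | 0.500 | 0.378 | 0.307 | 0.225 | 0.164 | 0 |

Table 1: The critical exponent $\Gamma(\vartheta)$ for the classical BIC when $h\log n\to\vartheta$.

A predictor that is nonzero on only $m$ observations forces $h\ge1/m$. The transition in Table 1 is therefore relevant whenever an indicator variable, such as a rare mutation, is nonzero on only $O(\log n)$ observations.

### 4.2 When the Gaussian exponent survives

Since $H(t)\ge t^2/2$ and the supremum in (2) is attained, $\Gamma(\vartheta)=1/2$ if and only if $\Lambda(t)\le t^2/2$ for all $|t|\le\sqrt\vartheta$. Any skewness therefore lowers the exponent at every $\vartheta>0$. A symmetric law that satisfies (G3) and has negative excess kurtosis keeps the exponent $1/2$ on an interval of positive length.

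### 4.3 Weibull-type tails

Under the tail condition of Theorem 3 (b), Lemma 1 gives $\Gamma(\vartheta)\sim c\vartheta^{\alpha/2-1}$ as $\vartheta\to\infty$. In the regime $h\to0$, $hk\to\infty$, and under the other conditions of Theorems 2 and 3, the smallest penalty that works for all designs is therefore

$$k\sim c^{-2/\alpha}h^{2/\alpha-1}(\log d)^{2/\alpha}.$$

The penalty per variable does not need to grow with the size of the model.

## 5 Discussion

*Cases left open.* We do not decide the boundary $\gamma=\Gamma(\vartheta)$. If (G3) fails and $hk\to0$, we have only the lower bound of Theorem 3 (a). If $hk\to\infty$ and the errors are neither subgaussian nor of the Weibull type considered here, we do not claim that (4) is sharp.

*Fixed $\tau$.* Theorem 3 concerns the small values of $\tau$ covered by DHL's theory. A fixed $\tau$ produces additional shrinkage, and the lower bound says nothing about that case.

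*Designs of deficient rank.* When $d>n$, the hat matrix is typically the identity, and the leverage bound carries no information. It would be useful to know whether an analogue of (3) holds in terms of the leverages of small submodels.

## Appendix

**Lemma 1.**

*(i) The supremum in (2) is finite and attained. The function $\Gamma$ is nonincreasing, at most $1/2$, and continuous on $(0,\infty]$.*

*(ii) If (G3) fails, then $\Gamma=0$ on $(0,\infty]$. If (G3) holds, then $\Gamma$ is continuous at 0 and $\liminf_{x\to\infty}J(x)/x>0$.*

*(iii) Under the tail condition of Theorem 3 (b), $J(x)\sim cx^\alpha$ as $x\to\infty$.*

*Proof.* If (G3) fails, then $H=\infty$ on $(0,\infty)$. Hence $J=0$ and $\sigma_*^2=\infty$, and (i) and (ii) are immediate.

Assume (G3). Then $v$ is nondecreasing and $v(0+)=1$. We have

$$H(t)=\sup_{0<|\omega|\le1}\Lambda(\omega t)/\omega^2,\tag{5}$$

so $H$ is lower semicontinuous, and $H(t)\ge t^2/2$. The supremum in (2) is thus finite and attained. Being finite and convex, $J$ is continuous. Substituting $t=w\sqrt\vartheta$ gives

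$$\Gamma(\vartheta)=\sup_{w\ge0}\left\{w-w^2v(w\sqrt\vartheta)/2\right\},$$

which is nonincreasing in $\vartheta$ and at most $1/2$. Taking $w=1$ shows that $\Gamma(0+)=1/2$. For each $w_0>0$,

$$\frac1{2\sigma_*^2}\le\Gamma(\vartheta)\le\max\left\{w_0,\frac1{2v(w_0\sqrt\vartheta)}\right\},$$

which gives continuity at $\infty$. Finally, $J(x)\ge xt_0-H(t_0)$ for any $t_0>0$ with $H(t_0)<\infty$. This proves (i) and (ii).

For (iii), note that $H(t)\ge\max\{\Lambda(t),\Lambda(-t)\}\ge tx+\log\{P(|\epsilon_1|>x)/2\}$. Hence $J(x)\le\{1+o(1)\}cx^\alpha$.

Conversely, fix $c'\in(0,c)$ and let $\Psi(t)=\sup_{z\ge0}(tz-c'z^\alpha)$. Then $\Lambda(t)\le\log Ee^{c'|\epsilon_1|^\alpha}+\Psi(|t|)$, where the first term is finite. Also $\Lambda(t)=O(t^2)$ near 0. So there is a constant $B$ with $\Lambda(t)\le Bt^2+\Psi(|t|)$ for all $t$. Because $\alpha<2$, the ratio $\Psi(t)/t^2$ is nondecreasing, and therefore $H(t)\le Bt^2+\Psi(t)$.

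At $t=\alpha c'x^{\alpha-1}$ we have $\Psi(t)=tx-c'x^\alpha$. This gives $J(x)\ge c'x^\alpha-Bt^2=\{1+o(1)\}c'x^\alpha$. Let $c'\uparrow c$. □

*Proof of Theorem 1.* Put $x=\sqrt\vartheta$ and $\mathcal E=\{\|\Pi\epsilon\|_\infty\le x\}$. Let $t>0$ attain the supremum defining $J(x)>0$, so that $xt-H(t)=J(x)$. By independence and the definition of $H$,

$$Ee^{b^T\epsilon}\le\exp\{H(t)\|b\|^2/t^2\}\qquad\text{whenever }\|b\|_\infty\le t.\tag{6}$$

Given $a\in V$, let $b$ be the point of the polytope $V\cap[-t,t]^n$ nearest to $a$. By the Karush-Kuhn-Tucker conditions, $a-b=z+z'$, where $z'\perp V$ and $z_ib_i=t|z_i|$ for every $i$. Applying $\Pi$ gives $a-b=\Pi z$. Since $b\in V$, it follows that $(a-b)^Tb=z^Tb=t\|z\|_1$. On $\mathcal E$, therefore,

$$(a-b)^T\epsilon=z^T\Pi\epsilon\le x\|z\|_1=\frac xt\left(a^Tb-\|b\|^2\right).$$

The right-hand side is nonrandom. Combining this with (6),

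$$\log E\left[e^{a^T\epsilon}I_{\mathcal E}\right]\le\frac xt\,a^Tb-\frac{xt-H(t)}{t^2}\|b\|^2\le\frac{x^2\|a\|^2}{4J(x)},$$

where the last step maximizes over $b\in\mathbb R^n$. This proves (i).

For (ii), take $\vartheta=hk$, so that $\ell=J(x)/h$. We first bound $P(\mathcal E^c)$. Let $q_i$ be the $i$th column of $\Pi$ and let $\pi_i=\Pi_{ii}/h\le1$. Columns with $\pi_i=0$ vanish and can be ignored. Otherwise $\|q_i\|^2=h\pi_i$ and, since $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$, we have $\|q_i\|_\infty\le h\sqrt{\pi_i}$. Markov's inequality and (6), with $b=\pm tq_i/(h\sqrt{\pi_i})$, give

$$P(|q_i^T\epsilon|>x)\le2\exp\left\{\frac{H(t)}h-\frac{xt}{h\sqrt{\pi_i}}\right\}=2e^{-\ell}\exp\left\{-\frac{xt}h\left(\pi_i^{-1/2}-1\right)\right\}\le2e^{-\ell}\pi_i.$$

The last step uses $xt/h\ge\ell\ge2$ and $\pi_i^{-1/2}-1\ge\log\pi_i^{-1/2}$. As $\sum_i\pi_i=d/h$,

$$P(\mathcal E^c)\le2de^{-\ell}/h.\tag{7}$$

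Now let $S\supsetneq A$ and $s=|S\setminus A|$. Then $Q=\Pi_S-\Pi_A$ projects onto an $s$-dimensional subspace of $V$, and $\mathrm{RSS}_A-\mathrm{RSS}_S=\|Q\epsilon\|^2$. Following Hsu, Kakade, and Zhang (2012), take $g\sim N(0,Q)$ independent of $\epsilon$. Apply (i) to $a=\{2(\ell-1)/k\}^{1/2}g$ and average over $g$. Since $\Gamma(\vartheta)=\ell/k$,

$$E\left[e^{(\ell-1)\|Q\epsilon\|^2/k}I_{\mathcal E}\right]\le Ee^{(1-1/\ell)\|g\|^2/2}=\ell^{s/2}.$$

Hence $P(\|Q\epsilon\|^2>ks,\ \mathcal E)\le(e\sqrt\ell\,e^{-\ell})^s$.

There are at most $d^s/s!$ such sets $S$ for each $s$. With $\delta=e\sqrt\ell\,de^{-\ell}$, the sum of these probabilities is at most $e^\delta-1$, which is at most $2\delta$ if $\delta\le1$. Adding (7) proves (3) in this case. If $\delta>1$, the right-hand side of (3) exceeds 1. □

*Proof of Theorem 2.* Choose $\eta\in(0,1/3)$ such that $\log d\le(1-3\eta)k\Gamma(hk)$ for large $n$. Put

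$$h'=\max(h,k^{-2}),\qquad K=(1-\eta)k,\qquad\ell=K\Gamma(h'K).$$

By Lemma 1, $\Gamma(h'k)/\Gamma(hk)\to1$. Monotonicity of $\Gamma$ then gives $\ell\ge(1-2\eta)k\Gamma(hk)$ for large $n$. Since $h\le1$,

$$\ell-\log d\ge\eta k\Gamma(hk)\ge\eta k\Gamma(k)=\eta J(\sqrt k)\ge c_0\sqrt k$$

for some $c_0>0$. Also $1/h'\le k^2$ and $\ell\le k$. So the bounds (3) and (7), applied with $(h',K)$ in place of $(h,k)$, tend to 0.

For each $S$ write $s=|S\setminus A|$ and $m=|A\setminus S|$. By (3), with probability tending to 1,

$$\mathrm{RSS}_S\ge\mathrm{RSS}_{S\cup A}\ge\mathrm{RSS}_A-Ks\qquad\text{for all }S.\tag{8}$$

If $m\ge1$, let $f_S=(I-\Pi_S)X\beta^*$. This is a nonrandom element of $V$ with $\|f_S\|^2\ge nr\rho^2m$. Let $\mathcal E=\{\|\Pi\epsilon\|_\infty^2\le h'K\}$. Theorem 1 (i) and Chernoff's bound give

$$P\left\{(f_S^T\epsilon)^2>K(s+m)\|f_S\|^2,\ \mathcal E\right\}\le2e^{-(s+m)\ell}.$$

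At most $d^j$ sets have $s+m=j$, and $de^{-\ell}\to0$. So, with probability tending to 1,

$$|f_S^T\epsilon|\le\|f_S\|\sqrt{K(s+m)}\qquad\text{for all }S\text{ with }m\ge1.\tag{9}$$

Finally, $\mathrm{RSS}_A/n\to1$ in probability, because $E\|\Pi_A\epsilon\|^2\le d=o(n)$. The remaining inequalities hold simultaneously for all $S$, with probability tending to 1.

Let $D_S=n\{\mathrm{BIC}(S)-\mathrm{BIC}(A)\}$. For $d\le n/2$ we have $n\log\{(n-|A|)/(n-|S|)\}\ge-2m$. Hence, once $k\ge2$,

$$D_S\ge n\log(\mathrm{RSS}_S/\mathrm{RSS}_A)+ks-2km.\tag{10}$$

Suppose first that $S\ne A$ and $m\le\eta s/8$, so that $s\ge1$. By (8) and $Kd/n\to0$, the first term in (10) is at least $-(1-\eta/2)ks$. Thus $D_S\ge\eta ks/4\ge\eta k/4$.

Suppose next that $m>\eta s/8$, so that $m\ge1$. We have

$$\mathrm{RSS}_S=\|f_S\|^2+2f_S^T\epsilon+\|(I-\Pi_S)\epsilon\|^2,$$

and the last term is at least $\mathrm{RSS}_{S\cup A}$. By (8) and (9),

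$$\mathrm{RSS}_S-\mathrm{RSS}_A\ge\|f_S\|^2-2\|f_S\|\sqrt{K(s+m)}-Ks.$$

Here $K(s+m)\le(1+8/\eta)km$, while $\|f_S\|^2/(km)\to\infty$ uniformly by (G2). The right-hand side is therefore at least $4km$ for large $n$. As $kd/n\to0$, the first term in (10) is at least $3km$, and $D_S\ge k$. This proves (a) with $\eta_0=\eta/4$.

In (b), the assumptions give $n\{\mathrm{BIC}(\hat\beta^*)-\mathrm{BIC}(A)\}=o_P(k)$. Every vector with support $S$ scores at least $\mathrm{BIC}(S)$, so (b) follows from (a). □

The lower bound uses one column, repeated on disjoint blocks of observations. The next lemma constructs it.

**Lemma 2.** *Assume the hypotheses of Theorem 3, apart from the lower bound on $\log d$. In case (a), let $L=\gamma_1k$ for a constant $\gamma_1>\Gamma(\vartheta)$. In case (b), let $L=\gamma_1k\Gamma(hk)$ for a constant $\gamma_1>1$. Then there is an $\eta>0$ such that, for large $n$, some unit vector $u\in\mathbb R^N$ with $N\le n/d$ and $\|u\|_\infty^2\le h$ satisfies*

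$$P\left\{\left(\textstyle\sum_{i\le N}u_i\epsilon_i\right)^2>(1+\eta)k\right\}\ge e^{-L}.$$

*Proof. Case (a), $\vartheta>0$.* By Lemma 1 there is a $\vartheta'\in(0,\vartheta)$ with $\Gamma(\vartheta')<\gamma_1$. Put $x=\sqrt{\vartheta'}$ and $\zeta_0=\gamma_1\vartheta'$, so that $J(x)<\zeta_0$. Let $\Lambda^*(\mu)=\sup_t\{\mu t-\Lambda(t)\}$ and

$$\mathcal C=\left\{\left(\mu/\omega,\ \Lambda^*(\mu)/\omega^2\right);\ 0<|\omega|\le1,\ \Lambda^*(\mu)<\infty\right\}\subseteq\mathbb R^2.$$

The function $\Lambda$ is convex and lower semicontinuous. So (5) and Fenchel duality give $H(t)=\sup_{(\xi,\zeta)\in\mathcal C}(t\xi-\zeta)$ for $t\ge0$.

We claim that the convex hull of $\mathcal C$ meets the open quadrant $\{\xi>x,\ \zeta<\zeta_0\}$. If not, separation gives $a_1,a_2\ge0$, not both zero, with $a_1\xi-a_2\zeta\le a_1x-a_2\zeta_0$ on $\mathcal C$. The errors are nondegenerate with mean 0, so $\Lambda^*(\mu)<\infty$ for some $\mu>0$. Letting $\omega\downarrow0$ shows that $\xi$ is unbounded above on $\mathcal C$, whence $a_2>0$. With $t=a_1/a_2$ we get $H(t)\le xt-\zeta_0$, which contradicts $J(x)<\zeta_0$.

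There are thus finitely many pairs $(\omega_j,\mu_j)$, and positive weights $c_j$ summing to 1, such that

$$\sum_jc_j\mu_j/\omega_j>x,\qquad\sum_jc_j\Lambda^*(\mu_j)/\omega_j^2<\zeta_0.\tag{11}$$

Let $M=k/\vartheta'$. Form a vector $\tilde u$ whose $j$th group of coordinates has $N_j=\lfloor c_jM/\omega_j^2\rfloor$ entries, each equal to $\omega_j/\sqrt M$. Then $\|\tilde u\|\le1$ and $\|\tilde u\|\to1$. Put $u=\tilde u/\|\tilde u\|$. Its length is $O(k)=o(n/d)$, and $\|u\|_\infty^2\le\{1+o(1)\}\vartheta'/k\le h$ for large $n$.

We use the lower bound in Cramér's theorem, which needs no moment assumption (Dembo and Zeitouni (1998), Theorem 2.2.3). For fixed $\delta>0$, it says that the mean of $N_j$ errors lies within $\delta$ of $\mu_j$ with probability at least $\exp[-N_j\{\Lambda^*(\mu_j)+o(1)\}]$. The groups are independent. By the second inequality in (11), all these events occur with probability at least $e^{-M\zeta_0}=e^{-L}$ for large $n$. If $\delta$ and $\eta$ are small enough, the first inequality in (11) shows that on these events

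$$\textstyle\sum_iu_i\epsilon_i>x\sqrt{(1+\eta)M}=\sqrt{(1+\eta)k}.$$

*Case (a), $\vartheta=0$.* Here $\gamma_1>1/2$. Let $\bar\Phi$ be the standard normal tail. Choose $\eta$ small and $b$ large so that $(1+\eta)b^{-2}\log\{2/\bar\Phi(b)\}<\gamma_1$. Take $G=\lceil(1+\eta)k/b^2\rceil$ groups, each of size $m=\lfloor n/(dG)\rfloor$. By (G1), $m\to\infty$.

Let $u$ have $N=mG$ entries equal to $N^{-1/2}$. For large $n$, $n/d\ge N\ge n/(2d)\ge1/h$. By the central limit theorem, each standardized group sum exceeds $b$ with probability at least $\bar\Phi(b)/2$. If all of them do, then $\sum_iu_i\epsilon_i>b\sqrt G\ge\sqrt{(1+\eta)k}$. This has probability at least $\{\bar\Phi(b)/2\}^G\ge e^{-L}$.

*Case (b).* Let $u$ have $N=\lceil1/h\rceil\le n/d$ entries equal to $N^{-1/2}$. Put $x=\{(1+\eta)k/N\}^{1/2}$, which tends to infinity. The probability that all $N$ errors exceed $x$ in absolute value and share a sign is at least

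$$\{P(|\epsilon_1|>x)/2\}^N=\exp[-\{1+o(1)\}Ncx^\alpha].$$

Since $N\sim1/h$, Lemma 1 (iii) gives $Ncx^\alpha\sim(1+\eta)^{\alpha/2}k\Gamma(hk)$. It suffices to choose $\eta$ with $(1+\eta)^{\alpha/2}<\gamma_1$. □

*Proof of Theorem 3.* Choose $\gamma_1$ in Lemma 2 so that $\log d-L\to\infty$. Take $d$ disjoint blocks of $N$ observations. Let the $j$th column of $X$ equal $\sqrt n\,u$ on block $j$ and 0 elsewhere. Then $X^TX=nI$ and $\Pi_{ii}=\|x_i\|^2/n\le h$.

Put $\lambda=(1+\eta)k/(2n)$ and $z=X^Ty/n$. The variables $\sqrt n\,z_j$, $j\ge2$, are independent copies of $\sum_iu_i\epsilon_i$. So, with probability tending to 1, $z_j^2>2\lambda$ for some $j\ge2$. Also $z_1\to1$ in probability and $\lambda\to0$, so $z_1^2>2\lambda$ with probability tending to 1.

The SELO objective separates, and $\hat\beta_j$ minimizes $(b-z_j)^2/2+p(b)$. Since $p<\lambda$, comparing $b=z_j$ with $b=0$ shows that $\hat\beta_j\ne0$ whenever $z_j^2>2\lambda$. Thus $\hat A\supsetneq A=\{1\}$ with probability tending to 1.

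For $b\ne0$ we have $p''(b)=-\lambda\tau^{-2}\phi(|b|/\tau)$, where

$$\phi(w)=\left\{(w+1/2)^{-2}-(w+1)^{-2}\right\}/\log2$$

is positive and continuous on $[0,\infty)$. A nonzero minimizer satisfies $1+p''(\hat\beta_j)\ge0$, and $\tau^2/\lambda\to0$. Hence $|\hat\beta_j|/\tau$ exceeds a nonrandom sequence tending to infinity. It follows that $p(\hat\beta_j)\ge(1-\delta_n)\lambda$ for all $j\in\hat A$, with a nonrandom $\delta_n\to0$.

Comparing $\hat\beta_j$ with $0$ and with $z_j$ now gives, for $j\in\hat A$,

$$z_j^2-(z_j-\hat\beta_j)^2\ge2(1-\delta_n)\lambda,\qquad(z_j-\hat\beta_j)^2\le2\delta_n\lambda.$$

With $s=|\hat A|-1\ge1$, orthogonality yields

$$\|y-X\hat\beta\|^2-\mathrm{RSS}_A=n(z_1-\hat\beta_1)^2-n\sum_{j\in\hat A\setminus A}\left\{z_j^2-(z_j-\hat\beta_j)^2\right\}\le-(1+\eta)(1-2\delta_n)ks.$$

Finally, use $\log w\le w-1$, $d\le n/2$, and $\mathrm{RSS}_A/n\to1$ in probability to obtain

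$$n\{\mathrm{BIC}(\hat\beta)-\mathrm{BIC}(A)\}\le-(1+\eta)(1-2\delta_n)ks\,\frac n{\mathrm{RSS}_A}+ks+2s=-\{\eta+o_P(1)\}ks.$$

The right-hand side is negative with probability tending to 1. □
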